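\documentclass[a4paper,11pt]{article}

\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\lb}{\operatorname{lb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{{\bf Stability of the constant objective value property for
multi-dimensional assignment problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum-decomposable cost array gives the same objective value to all feasible
solutions of a multi-dimensional assignment problem. We prove a quantitative
converse whose constant does not depend on the size of the instance.

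Consider the $d$-dimensional assignment problem with $s$ fixed indices and
arbitrary real costs. We show that the optimum lies below the average objective
value by at least $\binom ds^{-1}-o(1)$ times the gap between the average and
the best lower bound obtainable by subtracting a sum-decomposable array.
Equivalently, the convex hull of the feasible solutions contains a copy of the
linear relaxation, shrunk by this factor about its centre.

For the axial problem we improve the factor to $1/(d-1)-o(1)$ by a randomized
polynomial-time algorithm. This is best possible whenever $d-1$ is a prime
power. For the planar problem we show that the best factor has order
$(\log d)/d$.
\end{abstract}


\section{Introduction}\label{sec:intro}

Let $0<s<d$ be integers and let $[n]=\{1,\ldots,n\}$. An instance of the
$(d,s)$ assignment problem, or $(d,s)$-AP, is a real array $C=(c(e))$ indexed by
the \emph{cells} $e\in[n]^d$. A set $F$ of cells is a feasible solution if, for
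any values prescribed on any $s$ coordinates, exactly one cell of $F$ takes these
values. The task is to minimize $c(F)=\sum_{e\in F}c(e)$. The case $s=1$ is
called \emph{axial} and the case $s=d-1$ is called \emph{planar}. The feasible
solutions are the orthogonal arrays of index one and strength $s$. They include
Latin squares and systems of mutually orthogonal Latin squares, and they exist
for all large $n$, see~\cite{K18}.

An array is \emph{sum-decomposable} if it is a sum of arrays that each depend on
only $s$ coordinates. Such an array has the \emph{constant objective value
property} (COVP), meaning that all feasible solutions cost the same. Subtracting
it from $C$ is called an \emph{admissible transformation}, and if no entry
becomes negative, then its constant value is a lower bound on the optimum
$\opt(C)$. We write $\lb(C)$ for the best bound of this kind. By duality it is
the value of the linear programming relaxation. We write $\avg(C)$ for the
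average cost of a feasible solution. By symmetry,
$\avg(C)=n^{s-d}\sum_e c(e)$, and therefore
\begin{equation}\label{eq:dist}
\avg(C)-\lb(C)=n^{s-d}\min\{\|C-B\|_1\colon B\le C,\ B\text{ sum-decomposable}\}.
\end{equation}
Thus $\avg(C)-\lb(C)$ measures how far $C$ is from being sum-decomposable, while
$\avg(C)-\opt(C)$ measures how far it is from having the COVP. The second
quantity never exceeds the first.

\begin{definition}
The \emph{stability constant} $\eps(d,s,n)$ of a feasible $(d,s)$-AP of size $n$
is the largest $\eps\in[0,1]$ such that
\begin{equation}\label{eq:stab}
\avg(C)-\opt(C)\ \ge\ \eps\,\bigl(\avg(C)-\lb(C)\bigr)
\qquad\text{for all real arrays }C.
\end{equation}
Its lower and upper limits as $n\to\infty$ are denoted by $\eps^-(d,s)$ and
$\eps^+(d,s)$.
\end{definition}

The COVP characterizes the sum-decomposable arrays exactly when $\eps(d,s,n)>0$.
We want to know how large $\eps(d,s,n)$ is, and above all whether it stays
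bounded away from zero as $n$ grows. This decides whether the lower bounds from
admissible transformations have a worst-case guarantee independent of $n$.
\medskip

{\bf Related results.}
\'Custi\'c and Klinz~\cite{CK14}, motivated by admissible transformations,
studied the COVP for axial and planar problems. They found an array for the
$(4,2)$-AP of size $3$ that has the COVP without being sum-decomposable, and
asked whether such arrays cease to exist for large $n$. This is a question about
the dimension of the polytopes of Appa, Magos and Mourtos~\cite{AMM06}.
Bulutoglu~\cite{B19} gave a divisibility criterion that covers large $n$, and
Lee~\cite{L26} determined the dimension for prime powers $n\ge d-1$. These
results decide whether $\eps(d,s,n)$ is positive, but they give no bound that is
uniform in $n$. The closest stability result known to us is due to Gishboliner,
Glock and Sgueglia~\cite{GGS25}. They describe approximately the two-colourings
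of triples for which all Steiner triple systems have discrepancy $o(n^2)$.

In the usual sense, the axial three-dimensional problem has no constant-factor
approximation unless $\mathrm P=\mathrm{NP}$ \cite{CS92}. Measuring from the
average, as H{\aa}stad and Venkatesh~\cite{HV04} do for constraint satisfaction,
gives a ratio that is invariant under admissible transformations.

Much is known when the equality constraints are relaxed to packing constraints.
The integrality gap of $d$-partite hypergraph matching is at most $d-1$, with
equality for truncated projective planes, see F\"uredi~\cite{F81} and Chan and
Lau~\cite{CL12}. For partial Latin squares, Gomes, Regis and Shmoys~\cite{GRS04}
obtain the factor $1-1/\ee$. These results do not yield~\eqref{eq:stab}. A good
packing may have no completion to a feasible solution when $s\ge2$, and even for
$s=1$ its completions may all be very expensive.
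\medskip

{\bf Results and organization of the paper.}
Our main result is that $\eps^-(d,s)>0$ for all $d$ and $s$.
Section~\ref{sec:stab} contains the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
problem & $\eps^-$ is at least & $\eps^+$ is at most\\
\hline
axial & $1/(d-1)$ & $1/q$, for any prime power $q\le d-1$\\
planar, $d\to\infty$ & $(\frac14-o(1))\frac{\ln d}{d}$ & $(2+o(1))\frac{\ln d}{d}$\\
general & $\binom ds^{-1}$ & $\bigl(\frac{40s\ln d}{d}\bigr)^s$, for $d\ge d_0(s)$\\
\hline
\end{tabular}
\end{center}
For Latin squares we also show that $\eps^-(3,2)\ge1-1/\ee$. So in every large
instance, with no assumption on the costs, a linear program determines
$\avg(C)-\opt(C)$ up to a constant factor. In the axial case a solution with the
stated guarantee can be found efficiently.

The planar and the general lower bounds rest on Theorem~\ref{thm:transfer}. It
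says that any local rounding method for the packing problem keeps its rate for
the exact problem, if values are measured from the average. We prove it in
Section~\ref{sec:completion}. The main idea is to complete polynomially many
independent partial solutions simultaneously, through one decomposition of an
auxiliary hypergraph, in such a way that all cells are used about equally often.


\section{Stability of the COVP for $d$-dimensional assignment problems}
\label{sec:stab}

\subsection{Fractional solutions and reduced arrays}

For $J\subseteq[d]$, a \emph{tuple of type $J$} is an element of $[n]^J$. A cell
$e$ \emph{contains} each of its restrictions $e_J$. A \emph{face} is a tuple
whose type has size $s$. Throughout we put
\[
k=\binom ds,\qquad D=n^{d-s}.
\]
A cell contains $k$ faces, a face lies in $D$ cells, and two distinct faces lie
in at most $D/n$ common cells. The \emph{face sum} of an array at a face $f$ is
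the sum of its entries over the cells containing $f$.

A \emph{partial solution} is a set of cells no two of which share a face. It
\emph{covers} the faces of its cells, and it is feasible if it covers all faces.
A \emph{fractional solution} is a nonnegative array with all face sums equal to
$1$. One example is the array $u$ with all entries $1/D$. We call an array
$G=(g(e))$ \emph{reduced} if it is nonnegative and vanishes on the support of
some fractional solution.

\begin{proposition}\label{prop:equiv}
For a feasible $(d,s)$-AP and $\eps\in[0,1]$ the following are equivalent:
\begin{itemize}
\item[(i)] $\eps\le\eps(d,s,n)$.
\item[(ii)] Every reduced array $G$ satisfies $\opt(G)\le(1-\eps)\avg(G)$.
\item[(iii)] For every fractional solution $x$, the array $(1-\eps)u+\eps x$ is
a convex combination of incidence arrays of feasible solutions.
\end{itemize}
\end{proposition}

\begin{proof}
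Subtracting a sum-decomposable array changes neither side of~\eqref{eq:stab}. If
$B$ attains the minimum in~\eqref{eq:dist}, then by complementary slackness $C-B$
vanishes on the support of every optimal fractional solution. So it is enough to
test~\eqref{eq:stab} on reduced arrays. These have $\lb(G)=0$, and hence (i) is
equivalent to (ii).

Inequality~\eqref{eq:stab} also says that no linear function has a smaller
minimum on the arrays $(1-\eps)u+\eps x$ than on the feasible solutions. By the
separation theorem this is equivalent to (iii).
\end{proof}

\subsection{Packings and local rounding}

A \emph{packing} is a nonnegative array with all face sums at most $1$. All our
upper bounds come from the following proposition.

\begin{proposition}\label{prop:upper}
Let $x_0$ be a packing on $[m]^d$ with total weight $\tau>0$. Suppose that every
partial solution in its support has at most $\nu$ cells. Then
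$\eps^+(d,s)\le\nu/\tau$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$, let $n$ be large and extend $x_0$ by zeros. Let
$\omega\in\mathbb R^n$ be the uniform probability vector on $\{m+1,\ldots,n\}$.
For $e\in[m]^d$ and $J\subseteq[d]$, let $T_{e,J}$ be the tensor product whose
$i$-th factor is $\mathbf 1_{e_i}-\omega$ for $i\in J$ and $\omega$ for
$i\notin J$. Then $\sum_JT_{e,J}=\mathbf 1_e$, and all face sums of $T_{e,J}$
vanish when $|J|>s$. Hence
\[
x=u+(1-\eta)\sum_{e\in[m]^d}x_0(e)\Bigl(\mathbf 1_e-\sum_{|J|\le s}T_{e,J}\Bigr)
\]
has all face sums equal to $1$.

Consider a cell $e'$ and put $I=\{i\colon e'_i\le m\}$. The entry $T_{e,J}(e')$
is zero unless $I\subseteq J$ and $e_I=e'_I$, in which case it is
$\pm(n-m)^{|I|-d}$. Therefore
\[
x(e')\ \ge\
\begin{cases}
1/D+(1-\eta)x_0(e')&\text{if }|I|>s,\\
1/D-(1-\eta)(n-m)^{s-d}&\text{if }|I|=s,\\
1/D-O(n^{s-d-1})&\text{if }|I|<s.
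\end{cases}
\]
So for large $n$ the array $x$ is a fractional solution with $x\ge(1-\eta)x_0$.
Let $C$ be $-1$ on the support of $x_0$ and $0$ elsewhere. Then $\avg(C)\to0$,
$\opt(C)\ge-\nu$ and $\lb(C)\le-(1-\eta)\tau$. Letting $\eta\to0$ proves the
claim.
\end{proof}

Two cells are \emph{neighbours} if they are distinct and share a face. This
defines the \emph{conflict graph} of a set $S$ of cells. A random subset $M$ of
$S$ is \emph{$r$-local} if there are independent random variables $\xi_e$,
$e\in S$, such that each event $e\in M$ is determined by the variables within
distance $r$ of $e$ in the conflict graph of $S$. The rule that determines the
event may depend on $e$ and on the whole instance.

\begin{definition}
A \emph{$\Delta$-packing} is a packing whose entries are multiples of $1/\Delta$.
The $(d,s)$-AP has \emph{local rounding with rate $\rho\in(0,1]$} if for every
positive integer $\Delta$ there is an $r$ with the following property. For every
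$n$ and every $\Delta$-packing $x$ on $[n]^d$, the support of $x$ has an
$r$-local random subset $M$ which is always a partial solution and satisfies
$\Pr(e\in M)\ge\rho x(e)$ for all $e$.
\end{definition}

By deleting cells independently we can always arrange that
$\Pr(e\in M)=\rho x(e)$. The conflict graph of the support has maximum degree
less than $k\Delta$, so it has a proper colouring with $k\Delta$ colours. Suppose
we treat the colour classes one after another, and the decision on a cell uses
only its own random variable and the states of its earlier neighbours. Then the
outcome is $k\Delta$-local.

\begin{theorem}\label{thm:transfer}
If the $(d,s)$-AP has local rounding with rate $\rho$, then
$\eps^-(d,s)\ge\rho$.
\end{theorem}

The proof is given in Section~\ref{sec:completion}. The axial case does not
depend on it.

\subsection{Stability in the axial case: $(d,1)$-AP}

Birkhoff's theorem gives $\eps(2,1,n)=1$, so we assume $d\ge3$. Here we refer to
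the $dn$ faces as \emph{points} and regard a cell as a set of $d$ points.

We use the theorem of Chan and Lau~\cite{CL12} in the following form. Given a
packing $x$ and nonnegative weights $w(e)$, one can find in polynomial time a
partial solution in the support of $x$ of weight at least
$\frac1{d-1}\sum_ew(e)x(e)$. We also need a local version of it. The removable
cells below come from their proof. What we add is that a bounded number of rounds
is enough to remove almost all the weight.

\begin{lemma}\label{lem:peel}
For every $\delta>0$ there is an $r=r(d,\delta)$ with the following property. Let
$x$ be a vertex of the polytope of fractional solutions of the $(d,1)$-AP. Then
its support has a subset $S'$ with $x(S')\ge(1-\delta)n$ in which every point has
degree at most $r$, and $S'$ contains an $r$-local random partial solution $M$
with $\Pr(e\in M)=x(e)/(d-1)$ for all $e\in S'$. For fixed $d$ and $\delta$ one
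can sample $M$ in polynomial time.
\end{lemma}

\begin{proof}
Let $S$ be the support of $x$. For nonempty $T\subseteq S$ let $V(T)$ be the set
of points lying in cells of $T$. The incidence vectors of these cells are
linearly independent, because $x$ is a vertex. They lie in a proper subspace of
$\mathbb R^{V(T)}$, because each has the same sum over the points of each of the
$d$ types. Hence $|T|<|V(T)|$. In particular $|S|<dn$, and
\begin{equation}\label{eq:sparse}
\sum_{v\in V(T)}(\deg_T(v)-d)<0.
\end{equation}

Call $e\in T$ \emph{removable} if $e$ and its neighbours in $T$ have total
$x$-weight at most $d-1$. Suppose that $\deg_T(v)\le d-1$ and that $e$ is a
heaviest cell of $T$ through $v$. Then this total is at most
$(d-1)x(e)+(d-1)(1-x(e))=d-1$, so $e$ is removable. A \emph{round} removes all
removable cells from the current set, and a \emph{phase} consists of $d-1$
rounds. Thus no cell through a point of degree less than $d$ survives the next
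phase.

Let $m=\lceil3d^3/\delta\rceil$. We empty $S$ by running phases and by
\emph{discarding} cells on three occasions. First discard all cells through
points of degree greater than $m$. There are at most $d^2n/m$ such points, and
the cells through a point have total weight $1$.

Now run phases. One of the first $m$ phases removes at most $dn/m$ cells. Stop
just before it and let $T$ be the current set. At most $d^2n/m$ points of $V(T)$
have degree less than $d$. By~\eqref{eq:sparse}, at most $d^3n/m$ points have
degree greater than $d$. Discard the cells of $T$ through the latter points.

In the remaining set all degrees are at most $d$. So when a cell disappears, its
neighbours disappear within one more phase. A component of the conflict graph
with at most $m$ cells has a point of degree less than $d$ by~\eqref{eq:sparse},
and it vanishes within $m$ phases. In the larger components, discard a maximal
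set of cells with pairwise distances greater than $2m$. The balls of radius $m$
around them are disjoint and have more than $m$ cells each, so at most $dn/m$
cells are discarded. After $2m$ further phases nothing is left.

The discarded weight is at most $3d^3n/m\le\delta n$. Let $S'$ consist of the
other cells, which were removed in at most $3md$ rounds. Process them in reverse
order of rounds, and within a round according to a proper colouring of the
conflict graph with $dm$ colours. When $e$ is reached, all cells processed
earlier were present at the time of its removal. By induction and the union
bound, the probability $\pi_e$ that no neighbour of $e$ has been chosen satisfies
\[
\pi_e\ \ge\ 1-\frac{d-1-x(e)}{d-1}=\frac{x(e)}{d-1}.
\]
If no neighbour has been chosen, choose $e$ with probability
$x(e)/((d-1)\pi_e)$. This gives the required probabilities. The procedure has a
bounded number of stages and the degrees are bounded. Hence it is local, and each
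$\pi_e$ can be computed by enumerating a bounded number of cases.
\end{proof}

\begin{theorem}\label{thm:axial}
Fix $d\ge3$ and $\eta>0$. There is a randomized polynomial-time algorithm which,
for every sufficiently large instance $C$ of the $(d,1)$-AP, returns a feasible
solution $F$ with
\[
\avg(C)-\E\,c(F)\ \ge\ \Bigl(\frac1{d-1}-\eta\Bigr)\bigl(\avg(C)-\lb(C)\bigr).
\]
Moreover, $\eps^+(d,1)\le1/q$ for every prime power $q\le d-1$. In particular,
$\eps(d,1,n)\to1/(d-1)$ if $d-1$ is a prime power.
\end{theorem}

\begin{proof}
For the upper bound take an affine plane of order $q$. Assign to each of its
$q^2$ elements the list of the $q+1$ lines through it, one from each parallel
class, and repeat the last entry to obtain a cell of $[q]^d$. Any two of these
cells are neighbours, and the weight $1/q$ on each is a packing. Now apply
Proposition~\ref{prop:upper} with $\nu=1$ and $\tau=q$.

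For the algorithm we solve the linear program and its dual. This replaces $C$ by
a reduced array $G$ that vanishes on the support of a vertex $x$. Put
$\mu=\avg(G)$ and $p=1-1/(d-1)\ge1/2$. We may assume that $\eta$ is small, and it
suffices to achieve $\E\,g(F)\le(p+O(\eta))\mu$. The constants in $O(\eta)$ will
depend only on $d$.
\smallskip

\emph{Step 1: truncating the costs.} Put
\[
\bar g(v)=\frac1D\sum_{e\ni v}g(e),\qquad w(e)=\sum_{v\in e}\bar g(v),\qquad
h(e)=\min\{g(e),2w(e)\}.
\]
Then $\sum_v\bar g(v)=d\mu$, so $h(F)\le2d\mu$ for every feasible $F$. We claim
that any feasible $F$ can be turned into a feasible $F'$ with $g(F')\le h(F)$.

Mark the cells of $F$ with $g(e)>2w(e)$. Charge $2w(e)$ for a marked cell and
$g(e)$ for an unmarked one, so that the total charge is $h(F)$. Given a marked
cell $e^0$, pick distinct further cells $e^1,\ldots,e^{d-1}$ of the current
solution at random. Replace these $d$ cells by $d$ unmarked cells, the $j$-th of
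which takes its $i$-th coordinate from $e^{(i+j)\bmod d}$. Each new cell contains
one point $v$ of $e^0$, and it equals a given cell through $v$ with probability
at most $1/((n-1)\cdots(n-d+1))\le2/D$. So for some choice, which we find by
enumeration, the new cells cost at most $2w(e^0)$ in total. The charge does not
grow and the number of marked cells drops. Repeating this proves the claim.

It remains to find $F$ with $\E\,h(F)\le(p+O(\eta))\mu$. For $v\in e$ let
$h_v(e)=h(e)\bar g(v)/w(e)$, read as $0$ if $w(e)=0$, and let
$\gamma(v)=D^{-1}\sum_{e\ni v}h_v(e)$. Then
\[
h(e)=\sum_{v\in e}h_v(e),\qquad 0\le h_v(e)\le2\bar g(v),\qquad
\sum_v\gamma(v)\le\mu.
\]

\emph{Step 2: a partial solution of cost zero.} Rank the points by decreasing
$\gamma$. Let $K=d^2+2$, $t=\lceil1/\eta\rceil$ and
$a_0=\lfloor\eta n/K^t\rfloor$. For some $a=K^ja_0$ with $0\le j<t$, the points
with ranks in $(a,Ka]$ have $\gamma$-weight at most $\eta\mu$. Let $A$ consist of
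the first $a$ points. Then $a\le\eta n$, and
\begin{equation}\label{eq:window}
\text{any $d^2a$ points outside $A$ have $\gamma$-weight at most $\eta\mu$.}
\end{equation}

Apply the theorem of Chan and Lau with the weights $\gamma(e\cap A)$ and drop the
cells that miss $A$. We get a partial solution $M_1$ with $|M_1|\le a$ which
leaves $\gamma$-weight at most $p\gamma(A)$ of $A$ uncovered.

Let $M_2$ be given by Lemma~\ref{lem:peel} with $\delta=\eta/(2dK^t)$, and let
$U_2$ be its set of uncovered points. If $\beta_v\in[0,1]$ is the $x$-weight of
the cells through $v$ outside $S'$, then
\[
\Pr(v\in U_2)\le p+\beta_v,\qquad \sum_v\beta_v\le d\delta n\le a.
\]
Let $M$ consist of $M_1$ and of those cells of $M_2$ that meet no cell of $M_1$.
Then $h(M)=0$. At most $da$ cells of $M_2$ are lost, so the set $U$ of points not
covered by $M$ satisfies $|U\setminus U_2|\le d^2a$. By~\eqref{eq:window}, both
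$\sum_{v\notin A}\beta_v\gamma(v)$ and $\gamma(U\setminus(U_2\cup A))$ are at
most $\eta\mu$. Hence
\begin{equation}\label{eq:gammaU}
\E\,\gamma(U)\le(p+2\eta)\mu.
\end{equation}

\emph{Step 3: completion.} Let $Y_v$ be the sum of $h_v(e)/D$ over the cells
$e\ni v$ with $e\setminus\{v\}\subseteq U_2$. Each event $v'\in U_2$ depends on a
bounded number of the underlying independent variables, and each variable affects
a bounded number of these events. So for all but $o(D)$ cells through $v$, the
$d-1$ relevant events are independent. Likewise, all but $o(D^2)$ pairs of
summands of $Y_v$ are independent. It follows that
\[
\E\,Y_v\le p^{d-1}\gamma(v)+O(\eta)\bar g(v),\qquad
\operatorname{Var}Y_v\le o(1)\,\bar g(v)^2.
\]
Thus the positive part of $Y_v-p^{d-1}\gamma(v)$ has expectation
$O(\eta)\bar g(v)$. Replacing $U_2$ by $U$ increases $Y_v$ by at most
$2\bar g(v)d^2a/n$. We sum over $v\in U$ and use~\eqref{eq:gammaU} to obtain
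\[
\E\Bigl[\frac1D\sum_{e\subseteq U}h(e)\Bigr]\le
p^{d-1}\E\,\gamma(U)+O(\eta)\mu\le(p^d+O(\eta))\mu.
\]
Complete $M$ uniformly at random to a feasible solution $F$. A cell inside $U$ is
used with probability $(n-|M|)^{1-d}$. By Chebyshev's inequality for $|M_2|$, we
have $n-|M|\ge(p-2\eta)n$ with probability $1-o(1)$. When this fails we use
$h(F)\le2d\mu$. Altogether
\[
\E\,h(F)\le(p-2\eta)^{1-d}(p^d+O(\eta))\mu+o(1)\mu=(p+O(\eta))\mu.\qedhere
\]
\end{proof}

\subsection{Stability in the planar case: $(d,d-1)$-AP}

Now the cells containing a face form an axis-parallel \emph{line}, and a partial
solution has at most one cell on each line. For the upper bound we need to count
partial solutions.

\begin{lemma}\label{lem:count}
Fix $d\ge2$ and $\alpha\in(0,1)$, and let $N=m^{d-1}$. As $m\to\infty$, the
number of partial solutions in $[m]^d$ with $\lceil\alpha N\rceil$ cells is at
most
\[
\exp\Bigl(\alpha N\ln\frac{\ee m}{\alpha}-\frac{d\alpha^2}2N+o(N)\Bigr).
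\]
\end{lemma}

\begin{proof}
Let $\phi(y)=y\ln(\ee/y)$. This function is concave and bounds the binary entropy
from above. Let $I$ be any random subset of $[m]^j$ with at most one cell on each
line. Put $y_e=\Pr(e\in I)$, and let $p_e$ be the conditional probability of
$e\in I$ given the restriction of $I$ to the lexicographically earlier cells. We
claim that the entropy of $I$ satisfies
\begin{equation}\label{eq:entropy}
H(I)\le\sum_e\phi(y_e)-\frac12\sum_{\ell}y(\ell)^2+\frac j2\sum_e\E\,p_e^2,
\end{equation}
where $\ell$ runs over all lines and $y(\ell)=\sum_{e\in\ell}y_e$.

For $j=0$ there is a single cell and the claim holds. For $j\ge1$, reveal the $m$
layers in the order of the first coordinate. Apply the induction hypothesis to
each layer conditioned on the earlier ones, and write $y'_e$ for the conditional
probabilities of its cells. For a line inside the layer we have
$\E\,y'(\ell)^2\ge y(\ell)^2$. Next, let $\sigma_e$ be the sum of $y$ over the
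cells that precede $e$ on its line in the first direction. With probability
$\sigma_e$ one of them lies in $I$, and then $y'_e=0$. So if $y_e>0$, Jensen's
inequality gives
\[
\E\,\phi(y'_e)\le(1-\sigma_e)\,\phi\Bigl(\frac{y_e}{1-\sigma_e}\Bigr)
\le\phi(y_e)-y_e\sigma_e,
\]
and the final bound also holds if $y_e=0$. On a line $\ell$ in the first
direction we have
$\sum_{e\in\ell}y_e\sigma_e=\frac12y(\ell)^2-\frac12\sum_{e\in\ell}y_e^2$. Since
$y_e^2\le\E\,p_e^2$, the chain rule yields~\eqref{eq:entropy}.

Now let $I$ be uniform among the partial solutions to be counted. Rounding
$\alpha N$ affects only the error term, so by symmetry we may take
$y_e=\alpha/m$, and $y(\ell)=\alpha$ on each of the $dN$ lines. We may also
assume $H(I)\ge\alpha N\ln m-dN$, since otherwise the lemma holds. For large $m$
and all $p\in[0,1]$,
\[
\phi(p)+\tfrac12p^2\ln m-p\ln m
=p\bigl(1-\ln(mp)+\tfrac12p\ln m\bigr)\le\ee/m.
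\]
Indeed, for $p\le2/\ln m$ the expression is at most $p(2-\ln(mp))\le\ee/m$, and
for larger $p$ it is negative. As $H(I)\le\sum_e\E\,\phi(p_e)$, we get
$\frac12\ln m\sum_e\E\,p_e^2\le(d+\ee)N$. So the last term
of~\eqref{eq:entropy} is $o(N)$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:planar}
As $d\to\infty$,
\[
\Bigl(\frac14-o(1)\Bigr)\frac{\ln d}d\ \le\ \eps^-(d,d-1)\ \le\
\eps^+(d,d-1)\ \le\ (2+o(1))\frac{\ln d}d.
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. Fix a small $\delta>0$, let $d$ be large, and put
$t=\ln^2d$ and $\alpha=(2+\delta)(\ln d)/d$. Let $S$ contain each cell of $[m]^d$
independently with probability $t/m$. By Lemma~\ref{lem:count}, the expected
number of partial solutions in $S$ with $\lceil\alpha N\rceil$ cells is at most
\[
\exp\bigl(\alpha N(\ln(\ee t/\alpha)-d\alpha/2)+o(N)\bigr).
\]
For large $d$ this tends to zero as $m\to\infty$.

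Give weight $1/((1+\delta)t)$ to each cell of $S$ whose $d$ lines all contain at
most $(1+\delta)t$ cells of $S$. This is a packing, so its total weight $\tau$ is
at most $N$. By Chernoff's bound, a cell of $S$ fails the condition with
probability at most $d\exp(-\Omega(\delta^2t))\le\delta$. Hence
$\E\,\tau\ge(1-2\delta)N$. For large $m$, some outcome therefore has
$\tau\ge(1-3\delta)N$ and no partial solution with more than $\alpha N$ cells.
Proposition~\ref{prop:upper} gives $\eps^+(d,d-1)\le\alpha/(1-3\delta)$.

For the lower bound we adapt Martinsson's reweighting process for triangle-free
graphs~\cite{M25}. Our conflict graphs have triangles, but every triangle lies on
a line. Let $x$ be a $\Delta$-packing and put
\[
\alpha=\frac{\ln d}{2d},\qquad K=\frac d{\ln^2d},\qquad
\sigma=\alpha K=\frac1{2\ln d}.
\]
Every cell of the support starts with $b(e)=1$. Process the cells one at a time,
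ordered by the classes of a proper colouring. At the turn of $e$, let
$q_e=\alpha x(e)b(e)$ if $b(e)\le K$, and $q_e=0$ otherwise. Thus
$q_e\le\sigma x(e)$. With probability $q_e$, put $e$ into $M$ and set $b$ to zero
on all unprocessed neighbours of $e$. Otherwise divide $b$ by $1-q_e$ on these
neighbours. Then $M$ is a local partial solution, and each $b(e)$ is a martingale
with values in $\{0\}\cup[1,\infty)$.

Let $e'$ be a neighbour that precedes $e$. Before the turn of $e'$, the product
$b(e)b(e')$ changes in conditional expectation only at the turn of a common
neighbour $e''$. It is then multiplied by
$1/(1-q_{e''})\le1/(1-\sigma x(e''))$. All common neighbours lie on one line, so
$\E[b(e)b(e')]\le1/(1-\sigma)$ when $e'$ is reached. At the turn of $e'$, the
conditional expected increase of $b(e)\ln b(e)$ is
\[
b(e)\ln\frac1{1-q_{e'}}\ \le\ \frac{\alpha x(e')\,b(e)b(e')}{1-\sigma}.
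\]
The neighbours of $e$ have total $x$-weight at most $d$. So the value $b$ of
$b(e)$ at the turn of $e$ satisfies $\E\,b=1$ and
$\E[b\ln b]\le\alpha d/(1-\sigma)^2$. Since $b\ln b\ge0$, we obtain
\[
\Pr(e\in M)=\alpha x(e)\,\E[b\,\mathbf 1_{b\le K}]
\ge\alpha x(e)\Bigl(1-\frac{\alpha d}{(1-\sigma)^2\ln K}\Bigr).
\]
The last factor tends to $1/2$ as $d\to\infty$, and Theorem~\ref{thm:transfer}
completes the proof.
\end{proof}

For Latin squares, the layer-by-layer rounding of~\cite{GRS04} can be made local.
We merge matchings along short paths, in the spirit of~\cite{CVZ11}.

\begin{theorem}\label{thm:latin}
We have $\eps^-(3,2)\ge1-1/\ee$.
\end{theorem}

\begin{proof}
Let $x$ be a $\Delta$-packing and $\eta\in(0,1)$. Fix the first coordinate and
take $\Delta x(e)$ copies of each cell of this layer. They form a bipartite
multigraph of maximum degree at most $\Delta$, which splits into matchings
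$L_1,\ldots,L_\Delta$ by K\H{o}nig's theorem.

Put $N_1=L_1$ and obtain $N_j$ as follows. The union of $N_{j-1}$ and $L_j$
consists of paths and cycles. Delete each edge independently with probability
$\beta$, and then delete all components with more than $\beta^{-2}$ edges. For
small $\beta$, an edge is deleted with probability at most
$\beta+2(1-\beta)^{\beta^{-2}/2-1}\le2\beta$. Independently in each remaining
component, keep the edges of $L_j$ with probability $1/j$, and otherwise keep
those of $N_{j-1}$.

The matching $N_\Delta$ is local and contains each copy with probability at least
$(1-2\beta)^\Delta/\Delta$. Choosing $\beta$ small and thinning, we select each
cell with probability exactly $(1-\eta)x(e)$. Do this independently in all
layers. On a line in the first direction, the cells are now selected
independently, with probabilities of sum at most $1$. In this situation the
contention resolution rule of Feige and Vondr\'ak~\cite{FV10} retains at most one
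selected cell, and retains each cell with conditional probability at least
$1-1/\ee$ given that it is selected. Applying the rule on all these lines gives
local rounding with rate $(1-\eta)(1-1/\ee)$. Now use
Theorem~\ref{thm:transfer} and let $\eta\to0$.
\end{proof}

\subsection{Stability in the general case: $(d,s)$-AP}

\begin{theorem}\label{thm:general}
For all $0<s<d$ we have $\eps^-(d,s)\ge\binom ds^{-1}$. If $d$ is large in terms
of $s$, then $\eps^+(d,s)\le(40s\ln d/d)^s$.
\end{theorem}

\begin{proof}
For the lower bound we use the exponential clocks of Anegg, Angelidakis and
Zenklusen~\cite{AAZ21}. Given a packing $x$, let the $\xi_e$ be independent and
exponential with rates $x(e)$. Let $M$ consist of the cells whose variable is
smaller than those of all their neighbours. This is a $1$-local partial solution.
A cell and its neighbours have total weight at most $k$, so
$\Pr(e\in M)\ge x(e)/k$. Theorem~\ref{thm:transfer} applies.

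For the upper bound take a prime $q$ with $20s\ln d\le d/q\le40s\ln d$, and
choose $a_1,\ldots,a_d\in\mathbb F_q^{2s}$ independently and uniformly. The
probability that some $s$ of them are linearly dependent is at most
$2d^sq^{-s-1}$. By Chernoff's bound, the probability that some nonzero vector is
orthogonal to fewer than $s$ of them is at most
$q^{2s}\ee^{-d/(8q)}\le d^{-s/2}$. For large $d$ we can avoid both events. For
each $t\in\mathbb F_q^{2s}$ add weight $q^{-s}$ to the cell
$(a_1\cdot t,\ldots,a_d\cdot t)$. All face sums equal $1$, the total weight is
$q^s$, and any two of these cells share a face. Proposition~\ref{prop:upper}
gives $\eps^+(d,s)\le q^{-s}$.
\end{proof}


\section{Completing partial solutions at average cost}\label{sec:completion}

In this section we prove Theorem~\ref{thm:transfer}. We fix $d$, $s$, $\rho$ and
$\eta\in(0,1)$ and let $n\to\infty$. All error terms are uniform in the arrays,
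cells and tuples involved. An event holds \emph{with high probability} (whp) if
its failure probability decreases faster than every power of $n$. Polynomially
many such events therefore hold simultaneously whp.

\subsection{Almost feasible solutions}

We use three known results.
\begin{itemize}
\item (Beck and Fiala~\cite{BF81}) Let $A$ be a $0$-$1$ matrix with at most $k$
ones per column. Every real vector $y$ can be rounded, each entry to its floor or
ceiling, so that no entry of $Ay$ changes by more than $k$.
\item (Janson~\cite{J04}) Suppose that $N$ random variables with values in
$[0,1]$ can be split into $\chi$ classes, each consisting of independent
variables. Then their sum deviates from its mean by $t$ or more with probability
at most $2\exp(-2t^2/(\chi N))$.
\item (Pippenger and Spencer~\cite{PS89}) For fixed $k$, consider $k$-uniform
hypergraphs in which all degrees are $(1+o(1))\Lambda$ and any two vertices lie
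in $o(\Lambda)$ edges. Their edges can be partitioned into $(1+o(1))\Lambda$
matchings.
\end{itemize}
The device of choosing colour classes independently in random parts of a
hypergraph is taken from~\cite{AY05,EGJ20}.

\begin{lemma}\label{lem:almost}
Assume local rounding with rate $\rho$, and put $p=1-\eta-(1-\eta)^{k+1}\rho>0$.
For every fractional solution $x$ there are a random partial solution $P$ and a
random set $Z$ of faces with the following properties, where $W$ is the set of
faces that are neither covered by $P$ nor in $Z$.
\begin{itemize}
\item[(i)] $Z$ contains each face independently with probability $\eta$, and $P$
covers no face of $Z$.
\item[(ii)] $\Pr(f\in W)=o(1)$ for every face $f$.
\item[(iii)] Whp every tuple with $s-1$ coordinates lies in $o(n)$ faces of $W$.
\item[(iv)] $\Pr(e\in P)\le p/D$ for every cell $e$ with $x(e)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
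\emph{Step 1: rounding $x$.} Let $\lambda$ be a positive integer. Round
$\lambda x$ by the Beck--Fiala theorem and divide by $\lambda+k$. This gives a
$(\lambda+k)$-packing $x'$ inside the support of $x$ whose face sums are
$1-O(1/\lambda)$. Let $M_0$ be a local partial solution with
$\Pr(e\in M_0)=\rho x'(e)$, and choose $Z$ independently of it as in (i). Delete
each cell of $M_0$ independently with probability $\eta$, and also delete all
cells that contain a face of $Z$. Call the result $M$.

A face is \emph{open} if it is neither in $Z$ nor covered by $M$, and a cell is
open if all its faces are. Whether a face is open is determined by a set of the
underlying independent variables. Call two faces \emph{close} if their sets
intersect; in particular, a face is close to itself. By locality, the number of
faces close to a given face is bounded in terms of $\lambda$. We let
$\lambda\to\infty$ so slowly that this number is at most $\ln n$. Then
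\[
\Pr(f\text{ is open})=p+o(1),\qquad
\Pr(e\text{ is open})\ge\theta:=\eta^k(1-\eta)^k
\]
for all faces $f$ and cells $e$. For the second bound, note that $e$ is open if
none of its faces is in $Z$ and the at most $k$ cells of $M_0$ covering them are
all deleted in the first deletion step.
\smallskip

\emph{Step 2: equalizing the probabilities.} Let $m=\lceil\ln^2n\rceil$ and give
every face an independent uniform \emph{label} from $[m]$. Give every cell an
independent coin with success probability $\theta/\Pr(e\text{ is open})$. A cell
is \emph{usable} if it is open, its coin succeeds, and all its faces have the
same label. Every cell is usable with probability exactly $\theta m^{1-k}$. We
claim that whp every open face lies in $(1+o(1))\Lambda$ usable cells, where
\[
\Lambda=\theta m^{1-k}D/p.
\]

Fix a face $f$ and condition on its label. For a cell $e$ containing $f$, let
$I_e$ indicate that its coin succeeds and that its faces other than $f$ are open
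and carry the label of $f$. If $f$ is open, then $\sum_eI_e$ counts the usable
cells through $f$. All but at most $(D/n)\ln n=o(\Lambda)$ of the cells through
$f$ have no further face close to $f$. For these cells independence gives
$\E\,I_e=\theta m^{1-k}/\Pr(f\text{ is open})$. Hence
$\E\sum_eI_e=(1+o(1))\Lambda$.

Join two cells through $f$ if a face of one is close to a face of the other,
where both faces are different from $f$. All degrees of this graph are less than
$(k-1)(D/n)\ln n$, so it has a proper colouring with at most $k(D/n)\ln n$
colours. The $I_e$ in a colour class are independent. Janson's inequality with
$t=Dn^{-1/4}=o(\Lambda)$ now proves the claim.

By Chernoff's bound, whp every tuple with $s-1$ coordinates lies in at most
$2dn/m$ faces of each label. If this or the claim fails, put $P=M$.
\smallskip

\emph{Step 3: covering the open faces.} Otherwise the usable cells form a
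$k$-uniform hypergraph on the open faces, with degrees $(1+o(1))\Lambda$ and
codegrees at most $D/n=o(\Lambda)$. By the Pippenger--Spencer theorem it has a
proper edge colouring with $\chi=(1+o(1))\Lambda$ colours. We may assume
$\chi\ge\Lambda$. For each label choose a colour uniformly and independently, and
add to $M$ all usable cells with this label and this colour. Usable cells with
different labels share no face, so the result $P$ is a partial solution, and (i)
holds.

A cell is added with probability at most $\theta m^{1-k}/\Lambda=p/D$, which
gives (iv). Given everything but the choice of colours, an open face stays
uncovered with probability $o(1)$, which gives (ii). Under the same conditioning,
the number of faces of $W$ through a tuple with $s-1$ coordinates has mean
$o(n)$, and it is a sum of $m$ independent variables with values in $[0,2dn/m]$.
By Hoeffding's inequality it exceeds its mean by $nm^{-1/5}$ with probability at
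most $\exp(-m^{3/5}/(2d^2))$. As $m^{3/5}\ge(\ln n)^{6/5}$, this proves (iii).
\end{proof}

\subsection{Simultaneous completion}

It remains to cover $Z\cup W$. An existence theorem applied to this set would
give no control over the cost, since a few cells may carry most of $\avg(G)$. We
therefore treat many copies of $Z\cup W$ together and prescribe how often each
cell is used. The next lemma supplies the multiplicities.

\begin{lemma}\label{lem:integer}
Let $z_0$ be an integer array with all face sums $(\eta+o(1))nD$. Then there is
an integer array $z$ with the same face sums and with all entries
$(\eta+o(1))n$.
\end{lemma}

\begin{proof}
Let $A_i$ be the operator that averages over the $i$-th coordinate, and put
$\Pi_J=\prod_{i\in J}(\mathrm{Id}-A_i)\prod_{i\notin J}A_i$. The $\Pi_J$ sum to
the identity, and $\Pi_Jz_0$ has zero face sums if $|J|>s$. So
$z^*=\sum_{|J|\le s}\Pi_Jz_0$ has the same face sums as $z_0$. For $|I|\le s$,
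each entry of $(\prod_{i\notin I}A_i)z_0$ is an average of face sums divided by
$D$, and hence equals $(\eta+o(1))n$. Expanding the products, we see that
$\Pi_\emptyset z_0$ has entries $(\eta+o(1))n$ and that the other terms of $z^*$
have entries $o(n)$.

For $t\in\{0,\ldots,n\}^d$ let $\Sigma(t)=\sum_{e\le t}z^*(e)$, where the order
is coordinatewise. Let $z$ be the integer array whose cumulative sums are
$\lfloor\Sigma(t)\rfloor$. An entry is a signed sum of $2^d$ cumulative sums, so
$|z(e)-z^*(e)|\le2^d$. The face sums of type $Q$ are determined by the cumulative
sums with $t_i=n$ for all $i\notin Q$. For such $t$, the number $\Sigma(t)$ is a
sum of face sums of $z_0$ and hence an integer. So the face sums are unchanged.
\end{proof}

Let $H$ be an $r$-uniform hypergraph, and take disjoint sets $V_i$ of size $n$,
one for each vertex $i$ of $H$. A set has \emph{type $J$} if it consists of one
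element of $V_i$ for each $i\in J$. An \emph{$H$-blowup} is an $r$-uniform
hypergraph $\mathcal G$ on $\bigcup_iV_i$ in which the type of every edge is an
edge of $H$. We need the case of constant density of a theorem of Keevash.

\begin{theorem}[Keevash {\cite[Theorem~1.7]{K18}}]\label{thm:keevash}
For every $H$ and $\eta\in(0,1)$ there are $h$, $n_0$ and $\kappa>0$ such that
the following holds. Let $\mathcal G$ be an $H$-blowup with parts of size
$n\ge n_0$ which has these two properties.
\begin{itemize}
\item[(a)] For every set $a$ of any type $J$, the number of edges of type $E$
that contain $a$ is the same for all edges $E\supseteq J$ of $H$.
\item[(b)] Let $i$ be a vertex of $H$ and $j\le h$. Let $a_1,\ldots,a_j$ be
distinct $(r-1)$-sets, the type of each of which forms an edge of $H$ together
with $i$. Then the number of $v\in V_i$ with $a_l\cup\{v\}\in\mathcal G$ for all
$l$ differs from $\eta^jn$ by at most $\kappa n$.
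\end{itemize}
Then the edges of $\mathcal G$ can be partitioned into copies of $H$ in which
every vertex $i$ is mapped into $V_i$.
\end{theorem}

The auxiliary hypergraph in the next proof is modelled on the one used for large
sets of designs in~\cite{K18}.

\begin{lemma}\label{lem:complete}
Let $P$ and $Z$ satisfy (i)--(iii) of Lemma~\ref{lem:almost}, and let $n$ be
large. Then every nonnegative array $G$ satisfies
\[
\opt(G)\le(1+o(1))\,\E\,g(P)+(\eta+o(1))\avg(G).
\]
\end{lemma}

\begin{proof}
Let $Y$ be a set of $d+1-s$ new vertices. Let $H$ be the $(d+1)$-uniform
hypergraph on $\{0\}\cup[d]\cup Y$ whose edges are $\{0\}\cup[d]$ and the sets
$Q\cup Y$ with $Q\subseteq[d]$, $|Q|=s$. We construct an $H$-blowup $\mathcal G$
whose parts are copies of $[n]$.

For each of the $nD$ vectors $y\in[n]^Y$ take an independent copy
$(P^y,Z^y,W^y)$ of $(P,Z,W)$. The edges of $\mathcal G$ of type $Q\cup Y$ are the
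pairs $(f,y)$ in which $f$ is a face of type $Q$ not covered by $P^y$.

Put $z_0(e)=n-|\{y\colon e\in P^y\}|$. The face sum of $z_0$ at $f$ is the number
of $y$ for which $P^y$ does not cover $f$. By (i), (ii) and Hoeffding's
inequality, whp all these numbers are $(\eta+o(1))nD$. Let $z$ be given by
Lemma~\ref{lem:integer}. For all cells $e$ and all $t\in[n]$, take further
independent variables $U(e,t)$, uniform in $[0,1]$. The edges of $\mathcal G$ of
type $\{0\}\cup[d]$ are the pairs $(e,t)$ for which $U(e,t)$ is among the $z(e)$
smallest of $U(e,1),\ldots,U(e,n)$.

We first check (a). If $J$ contains $0$ or more than $s$ elements of $[d]$, then
it lies in at most one edge of $H$. For the other cases let $a'$ be the part of
$a$ with type $J\cap[d]$, and let $Q\supseteq J\cap[d]$. For fixed $y$, the
number of faces of type $Q$ through $a'$ that are not covered by $P^y$ is
\[
n^{s-|a'|}-|\{e\in P^y\colon e\text{ contains }a'\}|,
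\]
which does not depend on $Q$. Summing over the $y$ that agree with $a$ settles
the case in which $J$ meets $Y$. If $J\subseteq[d]$, then the number of edges of
type $Q\cup Y$ through $a$ is the sum of the face sums of $z$ over the faces of
type $Q$ through $a$. This is the sum of $z(e)$ over the cells containing $a$,
which is also the number of edges of type $\{0\}\cup[d]$ through $a$.

Next we check (b). Let $\mathcal G_0$ consist of the pairs $(f,y)$ with
$f\in Z^y$ and the pairs $(e,t)$ with $U(e,t)\le\eta$. It contains each possible
edge independently with probability $\eta$. So whp it satisfies (b) with $o(1)$
in place of $\kappa$. Since $z(e)=(\eta+o(1))n$, there is a deterministic
$\zeta=o(1)$ such that whp $\mathcal G$ and $\mathcal G_0$ differ only in pairs
$(f,y)$ with $f\in W^y$ and in pairs $(e,t)$ with $|U(e,t)-\eta|\le\zeta$. Whp
every $d$-set lies in only $o(n)$ of these pairs:
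\begin{itemize}
\item for pairs $(f,y)$ with a coordinate of $f$ left free, by (iii);
\item for pairs $(f,y)$ with a coordinate of $y$ left free, by (ii), the
independence of the copies and Hoeffding's inequality;
\item for pairs $(e,t)$, by Hoeffding's inequality.
\end{itemize}
Hence whp $\mathcal G$ satisfies (b).

Thus whp Theorem~\ref{thm:keevash} partitions $\mathcal G$ into copies of $H$.
Since $g\ge0$, we can fix such an outcome in which also
$\sum_yg(P^y)\le(1+o(1))nD\,\E\,g(P)$. A copy of $H$ is a triple $(t,e,y)$, and
its edges are $(e,t)$ and the $k$ pairs $(e_Q,y)$. For fixed $y$, the cells $e$
of the copies $(t,e,y)$ in the partition cover precisely the faces missed by
$P^y$, each of them once. They therefore complete $P^y$ to a feasible solution
$F^y$. Moreover, a cell $e$ occurs in exactly $z(e)$ copies, one for each edge
$(e,t)$. Consequently
\[
\opt(G)\le\frac1{nD}\sum_yg(F^y)
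=\frac1{nD}\sum_yg(P^y)+\frac1{nD}\sum_ez(e)g(e),
\]
and the last term equals $(\eta+o(1))\avg(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $G$ be a reduced array that vanishes on the support of the fractional
solution $x$. Take $P$ and $Z$ from Lemma~\ref{lem:almost}. By (iv) we have
$\E\,g(P)\le p\avg(G)$, so Lemma~\ref{lem:complete} gives
\[
\opt(G)\le(p+\eta+o(1))\avg(G)=\bigl(1-(1-\eta)^{k+1}\rho+o(1)\bigr)\avg(G).
\]
The error term does not depend on $G$. Proposition~\ref{prop:equiv} yields
$\eps^-(d,s)\ge(1-\eta)^{k+1}\rho$, and we let $\eta\to0$.
\end{proof}


\section{Conclusion}

For every $(d,s)$-AP of large size, the distance~\eqref{eq:dist} of a cost array
from the sum-decomposable arrays agrees, up to a constant factor, with the amount
by which the optimum beats the average. Admissible transformations therefore
always give lower bounds of the right order, when measured from the average. We
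found the best asymptotic constant for the axial problem when $d-1$ is a prime
power, its order of magnitude for the planar problem, and its order up to
logarithmic factors for every fixed $s$.

Two problems remain open. The first is to decide whether $\eps(d,s,n)$ converges
for $s\ge2$, and to find its limit for Latin squares. The second is algorithmic.
For $s\ge2$ our proof uses Theorem~\ref{thm:keevash}, so it needs $n$ to be very
large, and it approximates the optimal value without giving an efficient
construction of a solution. Is there a polynomial-time algorithm that attains the
bound of Theorem~\ref{thm:general}?


\end{document}
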